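# A CURVATURE CONDITION FOR THE PRIMAL LOWER-NICE PROPERTY OF CONVEX COMPOSITE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The composition of a lower semicontinuous convex function with a mapping whose derivative is Lipschitz is known to be primal lower-nice under Robinson's qualification condition. We replace that condition by a pointwise lower bound on the second derivatives of certain Lagrangians. The bound suffices when the domain space is reflexive. In an arbitrary Banach space it suffices together with an error bound for which no rate is prescribed. Robinson's condition implies these hypotheses, but they also allow multipliers to be absent. In reflexive spaces, a version of the bound is necessary and sufficient for the property to hold uniformly for all lower semicontinuous convex outer functions lying between a constant and a given one. In every nonreflexive space the bound alone is insufficient.

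## INTRODUCTION

Primal lower-nice functions were introduced by Poliquin [14] as a class of nonconvex functions that can be recovered from their subgradients. In the form used today (see [16, Chapter 11]), the property asks of a lower semicontinuous function $g$ that

$$g(x')\ge g(x)+\langle x^*,x'-x\rangle-c(1+\|x^*\|)\|x'-x\|^2 \tag{1}$$

for all $x,x'$ near a point $\bar x$ and all Clarke subgradients $x^*$ of $g$ at $x$. Every Clarke subgradient near $\bar x$ is then a proximal subgradient.

The principal examples are the functions $g=f\circ F$, where $f$ is lower semicontinuous and convex and $F:X\to Y$ is smooth. After work of Poliquin [14] and of Thibault and Zagrodny [17], Combari, Elhilali Alaoui, Levy, Poliquin and Thibault [6] proved in arbitrary Banach spaces that $g$ is primal lower-nice when $\nabla F$ is Lipschitz and Robinson's condition

$$\mathbb R_+(\operatorname{dom}f-F(\bar x))-\nabla F(\bar x)(X)=Y \tag{R}$$

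holds. Later work moved from (R) to metric subregularity, which Ioffe and Outrata [8] used for chain rules. Under subregularity, Mohammadi, Mordukhovich and Sarabi [13] obtained prox-regularity for piecewise linear-quadratic $f$ in finite dimensions. Mohammadi and Mordukhovich [12] obtained it for inverse images of convex sets in reflexive spaces. For related results on sets in Hilbert spaces, see [1].

The proof in [6] writes $x^*=\nabla F(x)^*y^*$ with $\|y^*\|$ of the order of $1+\|x^*\|$, and then bounds the curvature of $\langle y^*,F\rangle$ by a multiple of $\|y^*\|$. The proofs under subregularity also rest on bounded multipliers. The purpose of this paper is to dispense with both the existence and the boundedness of multipliers.

Let $a_{y^*}:=\langle y^*,\cdot\rangle-f^*(y^*)$, where $f^*$ is the conjugate of $f$. We call $y^*\in\operatorname{dom}f^*$ an *essential slope* of $f$ at $y\in Y$ if

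$$a_{y^*}(y)>a_{z^*}(y)\quad\text{whenever }\|z^*\|\le\|y^*\|/2 .$$

Thus no affine minorant with at most half the slope does as well at $y$. For the indicator of a closed convex set, essential slopes exist only at points outside the set. Put

$$D^2F(x;y^*,h):=\limsup_{t\downarrow0}t^{-1}\langle y^*,\nabla F(x+th)h-\nabla F(x)h\rangle ,$$

which equals $\langle y^*,\nabla^2F(x)(h,h)\rangle$ when $F$ is twice differentiable. Our hypothesis is that

$$D^2F(x;y^*,h)\ge-2c\,(1+\|\nabla F(x)^*y^*\|)\|h\|^2\quad\text{for all }h\in X \tag{2}$$

whenever $x$ is near $\bar x$ and $y^*$ is an essential slope of $f$ at $F(x)$.

Suppose that $\nabla F$ is uniformly continuous near $\bar x$. Theorem 2.6 shows that this hypothesis gives (1), with any constant larger than $c$, if $X$ is reflexive or if an error bound without a rate holds. The theorem contains the main theorem of [6] and its extension to subregular systems (Corollary 2.7). It also applies to systems for which the chain rule and all Hölder error bounds fail (Example 2.9).

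Two further results mark its limits. For reflexive $X$ and $f\ge m$, a version of (2) is necessary and sufficient for (1) to hold uniformly over all lower semicontinuous convex outer functions between $m$ and $f$ (Corollary 2.10). We do not claim necessity for a single composition. Moreover, the error bound can be omitted from the theorem exactly when $X$ is reflexive (Corollary 2.11).

The proof approximates $f$ by Lipschitz functions and estimates the distance from midpoints of chords to the epigraphs. Estimates of this kind go back to the $(p,q)$-convex functions of De Giorgi, Marino and Tosques [7]; for sets, see Balashov and Repovš [3]. The midpoint iteration in Lemma 2.3 is modelled on the one used in the metric Cartan–Hadamard theorem [2]. Testing only slopes that arise from penalization is in the spirit of [4]. Limits of uniformly primal lower-nice functions were studied in finite dimensions and in Hilbert spaces in [15] and [11].

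## 1. PRELIMINARIES

Throughout, $X$ and $Y$ are real Banach spaces with closed unit balls $\mathbb B_X$ and $\mathbb B_Y$. We fix $\bar x\in X$ and write $U(\delta)$ for the open ball of radius $\delta$ about $\bar x$. The space $X\times\mathbb R$ carries the norm $\max\{\|x\|,|r|\}$, and $x$ is called the *base* of $(x,r)$.

A vector $v$ belongs to the Clarke tangent cone $T_C(E;p)$ if $t_j^{-1}d(q_j+t_jv,E)\to0$ whenever $q_j\to p$ in $E$ and $t_j\downarrow0$. For $g:X\to\mathbb R\cup\{+\infty\}$ and $x\in\operatorname{dom}g$, the Clarke subdifferential $\partial_Cg(x)$ consists of the $x^*$ such that $\langle x^*,h\rangle\le s$ for all $(h,s)\in T_C(\operatorname{epi}g;(x,g(x)))$. The proximal subdifferential $\partial_pg(x)$ consists of the $x^*$ such that, for some $t>0$,

$$g(x')\ge g(x)+\langle x^*,x'-x\rangle-(t/2)\|x'-x\|^2 \tag{3}$$

for all $x'$ near $x$. Both sets are empty off $\operatorname{dom}g$, and $\partial_pg\subset\partial_Cg$.

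As in [6], $g$ is *primal lower-nice* at $\bar x\in\operatorname{dom}g$ if two requirements are met. First, $\partial_pg$ is nonempty on a dense subset of $\operatorname{dom}g$ near $\bar x$. Second, there are $\lambda,\gamma,T>0$ such that (3) holds whenever $t\ge T$, $\|x-\bar x\|\le\lambda$, $\|x'-x\|\le\lambda$, $x^*\in\partial_pg(x)$ and $\|x^*\|\le\gamma t$.

We use two quantitative properties, in which $c,\delta>0$ and $0<\ell\le\infty$.

- $P(c,\delta,\ell)$: inequality (1) holds for all $x,x'\in U(\delta)$ with $\|x-x'\|\le\ell$ and all $x^*\in\partial_Cg(x)$.
- $M(c,\delta,\ell)$: for all $p,p'\in\operatorname{epi}g$ with bases $x,x'\in U(\delta)$ and $\|x-x'\|\le\ell$,
$$d\big(\tfrac12(p+p'),\operatorname{epi}g\big)\le\tfrac c4\|x-x'\|^2 .$$

We omit $\ell$ when it is infinite.

**1.1. Proposition.** *Let $g$ be finite at $\bar x$ and lower semicontinuous on $U(\delta)$, and let it satisfy $P(c,\delta)$. Then $\partial_pg=\partial_Cg$ on $U(\delta)$, and $g$ is primal lower-nice at $\bar x$.*

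*Proof.* The equality follows from (1). So does the second requirement, with $\lambda=\delta/3$, $T=4c$ and $\gamma=1/(4c)$. Given $x\in U(\delta)\cap\operatorname{dom}g$, Ekeland's principle provides points $z$ arbitrarily near $x$ that locally minimize $g+N\|\cdot-z\|$ for some $N$. The sum rule [5, Section 2.9] shows that $\partial_Cg(z)\ne\emptyset$. $\square$

The result to be extended is the following.

**1.2. Theorem ([6, Theorem 2.4]).** *Let $f:Y\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, convex and finite at $F(\bar x)$, where $F:X\to Y$ has a Lipschitz derivative near $\bar x$. If (R) holds, then $f\circ F$ is primal lower-nice at $\bar x$ and $\partial_p(f\circ F)(\bar x)=\partial_C(f\circ F)(\bar x)$.*

Write $\bar y=F(\bar x)$. We consider metric subregularity in the following form: there is $\kappa>0$ such that

$$d\big((x,f(y)),\operatorname{epi}(f\circ F)\big)\le\kappa\|y-F(x)\| \tag{S}$$

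for all $x$ near $\bar x$ and all $y\in\operatorname{dom}f$ near $\bar y$. In the setting of [12] and [13], $f$ is Lipschitz on its domain near $\bar y$, and $d(x,F^{-1}(\operatorname{dom}f))$ is at most a constant times $d(F(x),\operatorname{dom}f)$. This implies (S), as one sees by moving $x$ to an almost nearest point of $F^{-1}(\operatorname{dom}f)$.

The next proposition is a form of Robinson's stability theorem. We include the standard iteration because the estimate must be uniform in $f(y)$.

**1.3. Proposition.** *The hypotheses of Theorem 1.2 imply (S).*

*Proof.* Let $A=\nabla F(\bar x)$. By [6, Lemma 2.1] there are $r,s>0$ such that each element of $s\mathbb B_Y$ can be written as $v-\bar y-Au$ with $f(v)\le f(\bar y)+1$, $\|v-\bar y\|\le r$ and $\|u\|\le r$. Choose $0<\varepsilon\le s/4$ such that $\|\nabla F-A\|\le s/(4r)$ on $U(\varepsilon)$ and $f\ge f(\bar y)-1$ on $\bar y+\varepsilon\mathbb B_Y$.

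Let $x$ and $y\in\operatorname{dom}f$ be close to $\bar x$ and $\bar y$, and put $e=\|F(x)-y\|$ and $\theta=e/s\le1$. Write $F(x)-y=\theta(v-\bar y-Au)$ with $u,v$ as above. Set $x^+=x+\theta u$ and $y^+=y+\theta(v-y)$. Then $f(y^+)\le f(y)+2\theta$, and

$$F(x^+)-y^+=[F(x^+)-F(x)-\theta Au]+\theta(y-\bar y)$$

has norm at most $e/2$.

Now iterate. The successive numbers $\theta$ have sum at most $2e/s$, so the iterates stay within $\varepsilon/2$ of $\bar x$ and $\bar y$ if the initial points are close enough. They converge to a pair $(z,F(z))$ with $\|z-x\|\le2re/s$. Lower semicontinuity gives $f(F(z))\le f(y)+4e/s$. $\square$

For nonreflexive spaces we will use a theorem of James.

**1.4. Theorem ([10]).** *If $Z$ is a nonreflexive Banach space, there are $z_n\in\mathbb B_Z$ and $z_k^*\in\mathbb B_{Z^*}$ such that $\langle z_k^*,z_n\rangle=1/2$ for $k\le n$ and $\langle z_k^*,z_n\rangle=0$ for $k>n$.*

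## 2. MAIN RESULT

We begin with five lemmas. In the first four, numbers $0<c<c'$ and $\delta>0$ are given, and the assertion holds for some $\delta'\in(0,\delta]$ that **depends only on $c$, $c'$ and $\delta$**. We write $E=\operatorname{epi}g$.

**2.1. Lemma.** *Let $g$ be Lipschitz on $U(\delta)$ and satisfy $P(c,\delta,\ell)$. Let $p=(x,r)=\sum t_i(x_i,r_i)$ be a finite convex combination of points of $E$, with $x_i\in U(\delta')$ and $\|x_i-x\|\le\ell/2$. Then*

$$d(p,E)\le c'\sum t_i\|x_i-x\|^2 . \tag{4}$$

*In particular, $g$ satisfies $M(c',\delta',\ell)$.*

*Proof.* Choose $\delta'\le\delta/5$ with $\sqrt{2c\delta'}\le1-\sqrt{c/c'}$. Put

$$\sigma=\max_i\|x_i-x\|,\qquad V=\sum t_i\|x_i-x\|^2,\qquad\Psi(z)=\max\{\|z-x\|,\,g(z)-r\}.$$

Then $\rho:=d(p,E)=\inf\Psi$. Some $r_i$ is at most $r$, and for that index $\rho\le\Psi(x_i)\le\sigma<2\delta'$. We may assume $\rho>0$.

Let $\eta>0$. Ekeland's principle on $x+2\sigma\mathbb B_X\subset U(\delta)$ gives a point $z$ with $\Psi(z)\le\min\{\sigma,\rho+\eta\}$ that minimizes $\Psi+\eta\|\cdot-z\|$ on this ball. The point $z$ is interior to the ball. By the maximum rule [5, Proposition 2.3.12], there are $\theta\in[0,1]$, $u^*\in\partial\|\cdot-x\|(z)$ and $z^*\in\partial_Cg(z)$ with

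$$\|\theta u^*+(1-\theta)z^*\|\le\eta,\qquad\Psi(z)=\theta\|z-x\|+(1-\theta)(g(z)-r).$$

Consequently

$$(1-\theta)\langle z^*,x-z\rangle\ge\theta\|z-x\|-\eta\sigma,\qquad(1-\theta)(1+\|z^*\|)\le1+\eta .$$

Since $\|x_i-z\|\le2\sigma\le\ell$, we may apply (1) at $z$ to each $x_i$. Averaging and using Minkowski's inequality, we get

$$r\ge g(z)+\langle z^*,x-z\rangle-c(1+\|z^*\|)\big(\sqrt V+\Psi(z)\big)^2 .$$

Multiplication by $1-\theta$ yields $\Psi(z)\le\eta\sigma+c(1+\eta)(\sqrt V+\Psi(z))^2$. As $\eta\to0$ this becomes $\rho\le c(\sqrt V+\rho)^2$. Hence $\sqrt\rho\,(1-\sqrt{c\rho})\le\sqrt{cV}$, and (4) follows from the choice of $\delta'$. $\square$

The reverse implication needs no continuity.

**2.2. Lemma.** *If $g:X\to\mathbb R\cup\{+\infty\}$ satisfies $M(c,\delta)$, then it satisfies $P(c',\delta')$.*

*Proof.* Choose $\delta'$ with $\delta'+4c'\delta'^2\le\delta$ and $c(1+2c'\delta')^2<c'$. Let $p,p'\in E$ have bases $x,x'\in U(\delta')$, with $L=\|x-x'\|>0$. Starting from $p(0)=p$ and $p(1)=p'$, we construct points $p(t)\in E$ for dyadic $t\in[0,1]$ such that

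$$\big\|2^n[p((k+1)2^{-n})-p(k2^{-n})]-(p'-p)\big\|\le c'L^2(1-2^{-n}). \tag{5}$$

Suppose that (5) holds at level $n$. Summing over $k$ gives $\|p(t)-p-t(p'-p)\|\le c'tL^2$ at the points of that level, so their bases lie in $U(\delta)$. Consecutive bases are at distance at most $2^{-n}L(1+c'L)$. By $M(c,\delta)$ we can therefore insert, between consecutive points, a point of $E$ within $c'4^{-n-1}L^2$ of their midpoint. Each new scaled increment differs from the one it subdivides by at most $c'2^{-n-1}L^2$. This proves (5) at level $n+1$.

By continuity of the distance function,

$$d(p+t(p'-p),E)\le c't\|x'-x\|^2\qquad(0\le t\le1). \tag{6}$$

This is trivially true when $x=x'$ as well.

The construction also shows that $v_n=2^n(p(2^{-n})-p)$ converges to a vector $v$ with $\|v-(p'-p)\|\le c'L^2$. We claim that $v\in T_C(E;p)$. Let $q_j\to p$ in $E$ and $t_j\downarrow0$. For a fixed large $n$, apply (6) to $q_j$ and $p(2^{-n})$ with $t=2^nt_j$. This gives

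$$\limsup_jt_j^{-1}d(q_j+t_jv,E)\le\|v-v_n\|+c'2^{-n}\|v_n\|^2 ,$$

and the claim follows on letting $n\to\infty$.

Finally take $p=(x,g(x))$, $p'=(x',g(x'))$ and $x^*\in\partial_Cg(x)$. The functional $(x^*,-1)$ has norm $1+\|x^*\|$ and is nonpositive at $v$. Its value at $p'-p$ is thus at most $c'(1+\|x^*\|)L^2$, which is (1) with constant $c'$. The cases $x'=x$ and $g(x')=+\infty$ are trivial. $\square$

The next lemma passes from short chords to long ones. Note that $\delta'$ does not depend on $\ell$.

**2.3. Lemma.** *If $g$ is finite on $U(\delta)$ and satisfies $M(c,\delta,\ell)$ for some $\ell>0$, then it satisfies $M(c',\delta')$.*

*Proof.* We may assume $12c\delta\le1$. Put $\omega(t)=\frac c4t^2(1+12ct)$. For a pair $p,p'\in E$ with bases $x,x'$, call $L=\|x-x'\|$ its length. Call the pair *admissible* if

$$\max\{\|x-\bar x\|,\|x'-\bar x\|\}+L<\delta .$$

We show that every admissible pair satisfies

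$$d(w,E)\le\omega(L),\qquad\text{where }w=\tfrac12(p+p'). \tag{7}$$

This is true for $L\le\ell$. It therefore suffices to assume (7) for lengths at most $\Lambda$ and to prove it when $0<L\le3\Lambda/2$.

Put $u=cL\le1/12$, $\eta=\omega(L)/4$ and $L_1=(1+u)L/2$. Then $4\eta\le uL/2\le L/24$ and $L/2+4\eta\le L_1\le13L/24$. Moreover,

$$\omega(L_1)\le\tfrac c{16}L^2(1+3u)(1+7u)<\tfrac c{16}L^2(1+12u)=\eta .$$

Consider any pair in $E$ of length at most $L_1$ whose bases lie within $4\eta$ of the segment $[x,x']$. It is admissible and has length at most $\Lambda$. Its midpoint is therefore within $\eta$ of a point of $E$.

Let $z=(x+x')/2$. Since $g(z)$ is finite, $q_0=(z,g(z))$ lies in $E$. Suppose that $q_k\in E$ has its base within $4\eta$ of $z$. By the preceding paragraph there are $b,b'\in E$ within $\eta$ of $(p+q_k)/2$ and $(p'+q_k)/2$, respectively. Their bases lie within $3\eta$ of $[x,x']$ and within $L/2+2\eta$ of each other. So there is $q_{k+1}\in E$ within $\eta$ of $(b+b')/2$, and

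$$\big\|q_{k+1}-w-\tfrac12(q_k-w)\big\|\le2\eta .$$

The base of $q_{k+1}$ is again within $4\eta$ of $z$, so the construction continues. It gives $\|q_k-w\|\le2^{-k}\|q_0-w\|+4\eta$ for all $k$, which proves (7).

To finish, choose $\delta'\le\delta/3$ with $c(1+24c\delta')\le c'$. $\square$

Reflexivity enters only through the following lemma. The epigraphs involved need not be weakly closed, so a single passage to a weak limit is not enough.

**2.4. Lemma.** *Let $X$ be reflexive, and let $g$ be the pointwise limit of a nondecreasing sequence of functions $g_n$. If each $g_n$ is Lipschitz on $U(\delta)$ and satisfies $P(c,\delta)$, then $g$ satisfies $M(c',\delta')$.*

*Proof.* Fix $c<c_1<c_2<c'$. By Lemma 2.1, the sets $E_n=\operatorname{epi}g_n$ satisfy (4) with constant $c_1$ for bases in a common ball $U(\delta_1)$. These sets decrease to $E$, which we may assume nonempty. The function $\Delta(w)=\sup_nd(w,E_n)$ is finite and $1$-Lipschitz. If $\Delta(w)=0$ and the base of $w$ lies in $U(\delta)$, then $w\in E$.

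Suppose that $\Delta(w)<s$ and that the closed ball of radius $s$ about the base of $w$ lies in $U(\delta_1)$. Choose $q_n\in E_n$ with $\|q_n-w\|\le s$, and let $w^+$ be the weak limit of a subsequence. By Mazur's theorem, for each $n$ the point $w^+$ is a norm limit of convex combinations of the points $q_k$, $k\ge n$. These points lie in $E_n$, so (4) gives

$$\|w^+-w\|\le s,\qquad\Delta(w^+)\le4c_1s^2 . \tag{8}$$

Now let $w_0$ be the midpoint of two points of $E$ whose bases lie in $U(\delta')$ at distance $L>0$. Put $s_0=c_2L^2/4$ and $s_{k+1}=5c_1s_k^2$. If $\delta'$ is small enough in terms of $c_1,c_2,c',\delta_1$, then $5c_1s_0<1$ and

$$\sum_ks_k\le\frac{s_0}{1-5c_1s_0}\le\frac{c'}4L^2<\delta_1-\delta' .$$

By (4), $\Delta(w_0)<s_0$. Repeated use of (8) produces points $w_k$ with $\Delta(w_k)<s_k$ and $\|w_{k+1}-w_k\|\le s_k$. They converge to a zero of $\Delta$ with base in $U(\delta_1)$. This is a point of $E$ within $c'L^2/4$ of $w_0$. $\square$

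We now return to composite functions. For the rest of the paper we make these **standing assumptions**:

- $F:X\to Y$ is Fréchet differentiable on some ball $U(\delta)$, and $\nabla F$ is uniformly continuous there;
- $f:Y\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, convex and finite at $F(\bar x)$;
- $g=f\circ F$.

In particular, $\nabla F$ is bounded and $F$ is Lipschitz on $U(\delta)$. We fix some $y_0^*\in\operatorname{dom}f^*$. The two conditions announced in the introduction are the following.

**(C)** There is $c>0$ such that (2) holds for every $x\in U(\delta)$ and every essential slope $y^*$ of $f$ at $F(x)$.

**(E)** If $x_n\in U(\delta)$, $(y_n,r_n)\in\operatorname{epi}f$, $\{r_n\}$ is bounded and $\|y_n-F(x_n)\|\to0$, then $d((x_n,r_n),\operatorname{epi}g)\to0$.

For integers $n>\|y_0^*\|$ define

$$f_n(y)=\inf_{v\in Y}\big\{f(v)+\max\{n\|y-v\|-1,\,0\}\big\},\qquad g_n=f_n\circ F .$$

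Since $f\ge a_{y_0^*}$, the function $f_n$ is finite, convex and $n$-Lipschitz. Its conjugate equals $f^*+\|\cdot\|/n$ on $n\mathbb B_{Y^*}$ and $+\infty$ elsewhere. Thus

$$f_n(y)=\max_{\|y^*\|\le n}\{a_{y^*}(y)-\|y^*\|/n\}, \tag{9}$$

and the maximizers are the elements of $\partial f_n(y)$. Since $f=f^{**}$, the sequence $f_n$ increases pointwise to $f$.

**2.5. Lemma.** *Assume (C), and let $c'>c$. For each $n>\|y_0^*\|$ there is $\ell_n>0$ such that $g_n$ satisfies $P(c',\delta,\ell_n)$.*

*Proof.* Choose $\ell_n$ so that, for $x,z\in U(\delta)$ with $\|z-x\|\le\ell_n$,

$$\|F(z)-F(x)\|<\frac1{3n},\qquad n\|\nabla F(z)-\nabla F(x)\|\le\frac{c'}c-1 .$$

Let $x$ and $x'=x+h$ lie in $U(\delta)$, with $\|h\|\le\ell_n$, and let $x^*\in\partial_Cg_n(x)$. Because $f_n$ is Lipschitz, the chain rule [5, Theorem 2.3.10] gives $x^*=\nabla F(x)^*y^*$ with $y^*\in\partial f_n(F(x))$. By convexity,

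$$g_n(x')-g_n(x)\ge\langle y^*,F(x')-F(x)\rangle=\int_0^1\varphi(t)\,dt, \tag{10}$$

where $\varphi(t)=\langle y^*,\nabla F(x+th)h\rangle$. We may assume $y^*\ne0$.

Let $z\in[x,x']$ and $\|z^*\|\le\|y^*\|/2$. Since $y^*$ is a maximizer in (9) at $F(x)$,

$$a_{y^*}(F(z))-a_{z^*}(F(z))\ge\frac{\|y^*\|}{2n}-\frac32\|y^*\|\,\|F(z)-F(x)\|>0 .$$

So $y^*$ is an essential slope at $F(z)$ for every $z$ in the segment. We also have $1+\|\nabla F(z)^*y^*\|\le(c'/c)(1+\|x^*\|)$. By (C), the upper right Dini derivative of the continuous function $\varphi$ is at least $-2c'(1+\|x^*\|)\|h\|^2$ throughout $[0,1)$. Hence

$$\varphi(t)\ge\langle x^*,h\rangle-2c't(1+\|x^*\|)\|h\|^2 ,$$

and (10) gives the conclusion. $\square$

**2.6. Theorem.** *Under the standing assumptions, suppose that (C) holds with constant $c$. Suppose also that either $X$ is reflexive or (E) holds. Then for every $c'>c$ there is $\delta'>0$, depending only on $c$, $c'$ and $\delta$, such that $g=f\circ F$ satisfies*

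$$g(x')\ge g(x)+\langle x^*,x'-x\rangle-c'(1+\|x^*\|)\|x'-x\|^2$$

*for all $x,x'\in U(\delta')$ and $x^*\in\partial_Cg(x)$. In particular, $f\circ F$ is primal lower-nice at $\bar x$, and its proximal and Clarke subdifferentials coincide at every point of $U(\delta')$.*

*Proof.* Choose $c<c_1<\dots<c_5<c'$. By Lemma 2.5, $g_n$ satisfies $P(c_1,\delta,\ell_n)$. It is Lipschitz on $U(\delta)$, so Lemmas 2.1, 2.3 and 2.2 show in turn that it satisfies

$$M(c_2,\delta_2,\ell_n),\qquad M(c_3,\delta_3),\qquad P(c_4,\delta_4).$$

The radii depend only on $\delta$ and the chosen constants, and not on $n$.

We claim that $g$ satisfies $M(c_5,\delta_5)$ for a radius $\delta_5$ of the same kind. If $X$ is reflexive, this is Lemma 2.4.

Suppose instead that (E) holds, and take $\delta_5\le\delta_3$ with $\delta_5+c_3\delta_5^2<\delta$. Let $w$ be the midpoint of two points of $\operatorname{epi}g$ whose bases lie in $U(\delta_5)$ at distance $L$. Since $\operatorname{epi}g\subset\operatorname{epi}g_n$, there are $(x_n,r_n)\in\operatorname{epi}g_n$ within $c_3L^2/4+1/n$ of $w$. For large $n$ we have $x_n\in U(\delta)$. By the definition of $f_n$ there is $y_n$ with

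$$f(y_n)+\max\{n\|y_n-F(x_n)\|-1,\,0\}\le r_n+1/n .$$

Thus $(y_n,r_n+1/n)\in\operatorname{epi}f$. The inequality $f\ge a_{y_0^*}$ shows that $(n-\|y_0^*\|)\|y_n-F(x_n)\|$ is bounded, so $\|y_n-F(x_n)\|\to0$. Condition (E) now gives $d((x_n,r_n),\operatorname{epi}g)\to0$. Hence $d(w,\operatorname{epi}g)\le c_3L^2/4$, which proves the claim.

Lemma 2.2 shows that $g$ satisfies $P(c',\delta')$, and Proposition 1.1 gives the remaining assertions. $\square$

Our first corollary shows that Theorem 2.6 contains Theorem 1.2, in all Banach spaces.

**2.7. Corollary.** *Suppose that $\nabla F$ is Lipschitz near $\bar x$ and that (S) holds, as it does under (R). Then (C) and (E) hold for some $\delta>0$, and so do the conclusions of Theorem 2.6.*

*Proof.* Condition (E) is immediate from (S) when $\delta$ is small. Let $K$ be a Lipschitz constant of $\nabla F$. Since $D^2F(x;y^*,h)\ge-K\|y^*\|\|h\|^2$, it suffices to bound $\|y^*\|$ by a fixed multiple of $1+\|x^*\|$, where $y^*$ is essential at $F(x)$ and $x^*=\nabla F(x)^*y^*$. Only large values of $k=\|y^*\|/2$ need attention.

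For $k>\|y_0^*\|$, conjugacy gives

$$\inf_v\{f(v)+k\|v-F(x)\|\}=\max_{\|z^*\|\le k}a_{z^*}(F(x))<a_{y^*}(F(x)).$$

So there is $v$ such that, with $e=\|v-F(x)\|$,

$$f(v)+ke<a_{y^*}(F(x)),\qquad f(v)+ke\le f(\bar y)+k\|\bar y-F(x)\|+1 .$$

The first inequality forces $e>0$. The second gives

$$(k-\|y_0^*\|)e\le f(\bar y)+1-a_{y_0^*}(F(x))+k\|\bar y-F(x)\| .$$

Thus $e$ is uniformly as small as we wish once $k$ is large and $x$ is near $\bar x$. We may therefore assume that $8K\kappa^2e\le1$ and that (S) applies to $(x,v)$. It provides $z$ near $\bar x$ with $\|z-x\|\le2\kappa e$ and $g(z)\le f(v)+2\kappa e$. By Taylor's formula,

$$f(v)+2\kappa e\ge a_{y^*}(F(z))>f(v)+ke-2\kappa e\|x^*\|-4K\kappa^2ke^2 .$$

Dividing by $e$, we obtain $\|y^*\|=2k\le8\kappa(1+\|x^*\|)$. $\square$

Condition (R) requires a certain cone to contain every vector of $Y$. In reflexive spaces a similar requirement on the second derivatives of $F$ alone is enough, with one sign only and up to closure.

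**2.8. Corollary.** *Let $X$ be reflexive and let $F$ be $C^2$ near $\bar x$. Suppose that there are $\kappa>0$ and $\beta\in\mathbb R$ such that*

$$-\nabla^2F(x)(h,h)\in\operatorname{cl}\Big([0,\kappa]\big(\{f\le\beta\}-F(x)\big)-\nabla F(x)(\kappa\mathbb B_X)\Big)$$

*for all $x$ near $\bar x$ and all unit vectors $h$. Then $f\circ F$ is primal lower-nice at $\bar x$, and its proximal and Clarke subdifferentials coincide near $\bar x$.*

*Proof.* Take a ball about $\bar x$ on which the inclusion holds, $\nabla^2F$ is bounded, and $a_{y_0^*}\circ F\ge m$ for some $m\le\beta$. Slopes with $\|y^*\|\le2\|y_0^*\|$ satisfy (2) with a fixed constant. Every other essential slope has $a_{y^*}(F(x))>m$, so $\langle y^*,v-F(x)\rangle\le\beta-m$ whenever $f(v)\le\beta$. The inclusion then gives

$$-\langle y^*,\nabla^2F(x)(h,h)\rangle\le\kappa(\beta-m+\|\nabla F(x)^*y^*\|)$$

for unit vectors $h$. Thus (C) holds. $\square$

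**2.9. Example.** Let $\theta$ be a convex $C^\infty$ function on $\mathbb R$ that vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. On the Euclidean plane, put $F(x)=\theta(x_2-x_1^2)$ and $\bar x=0$. Let $f$ be the indicator of $(-\infty,0]$. Then $\operatorname{dom}f^*=[0,\infty)$ and

$$\nabla^2F(x)(h,h)\ge-2\theta'(x_2-x_1^2)h_1^2\ge-2\|\nabla F(x)\|\,\|h\|^2 ,$$

so (C) holds with $c=1$.

The function $g$ is the indicator of $\{x_2\le x_1^2\}$, and $\nabla F$ vanishes on this set. Hence no nonzero subgradient of $g$ has a multiplier, and the chain rule used in [6] fails at every boundary point. Since $F(0,t)=o(t^k)$ for every $k$, condition (S) fails, and so does every Hölder error bound. Finally, take $x=0$, $x^*=(0,N)$ and $x'=(t,t^2)$ in (1), and let $t\to0$ and $N\to\infty$. This shows that the constant $c'$ in Theorem 2.6 cannot in general be taken below $c$.

We turn to necessity. Condition (R) passes from $f$ to each of its proper convex minorants, so it is natural to ask which condition is exact for such a family. The lower bound on $f$ assumed below is harmless, because replacing $f$ by $\max\{f,m\}$ with $m<f(F(\bar x))$ does not change $g$ near $\bar x$.

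**2.10. Corollary.** *Under the standing assumptions, let $X$ be reflexive and let $f\ge m$, where $m\in\mathbb R$. The following are equivalent.*

(a) *There are $c,\varepsilon>0$ such that (2) holds whenever $x\in U(\varepsilon)$ and $a_{y^*}(F(x))>m$.*

(b) *There are $c,\varepsilon>0$ such that $\tilde f\circ F$ satisfies $P(c,\varepsilon)$ for every lower semicontinuous convex $\tilde f$ with $m\le\tilde f\le f$.*

*Moreover, the infimum of the admissible constants $c$ is the same in (a) and (b).*

*Proof.* We may take $\varepsilon\le\delta$. Assume (a), and let $y^*$ be an essential slope of $\tilde f$ at $F(x)$. Comparison with the slope $0$ gives

$$a_{y^*}(F(x))\ge\langle y^*,F(x)\rangle-\tilde f^*(y^*)>-\tilde f^*(0)\ge m .$$

So every $\tilde f$ satisfies (C) with the same constant and radius. Theorem 2.6 gives (b) with any constant larger than $c$.

Assume (b), and let $x\in U(\varepsilon)$ and $a_{y^*}(F(x))>m$. For $\tilde f=\max\{a_{y^*},m\}$, the function $\tilde f\circ F$ agrees near $x$ with the $C^1$ function $\phi=a_{y^*}\circ F$. Write (1) for the pairs $(x,x+th)$ and $(x+th,x)$, with $t>0$ small, and add:

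$$\langle\nabla\phi(x+th)-\nabla\phi(x),th\rangle\ge-c\big(2+\|\nabla\phi(x)\|+\|\nabla\phi(x+th)\|\big)t^2\|h\|^2 .$$

Dividing by $t^2$ and letting $t\downarrow0$ gives (2) with the same $c$. $\square$

The restriction on the space is exact as well.

**2.11. Corollary.** *For a Banach space $X$ the following are equivalent.*

(a) *$X$ is reflexive.*

(b) *For all $Y$, $F$ and $f$ satisfying the standing assumptions and (C), $f\circ F$ is primal lower-nice at $\bar x$.*

(c) *For all such $Y$, $F$ and $f$, one has $\partial_p(f\circ F)(\bar x)=\partial_C(f\circ F)(\bar x)$.*

*If $X$ is not reflexive, (b) and (c) fail already with $F$ a continuous polynomial of degree two and $f$ the indicator of $\{0\}$.*

*Proof.* By Theorem 2.6, (a) implies (b) and (c). Let $X$ be nonreflexive, and take $\bar x=0$. Choose a biorthogonal system $e_1,e_2\in X$, $e_1^*,e_2^*\in X^*$. Let $\pi x=x-e_1^*(x)e_1-e_2^*(x)e_2$ be the projection onto $Z=\ker e_1^*\cap\ker e_2^*$. The space $Z$ is nonreflexive.

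Take $z_n$ and $z_k^*$ from Theorem 1.4, and let $Z_0$ be the closed linear span of the $z_n$. Put $Y=(Z/Z_0)\times\ell^2$, and define $G:Z\to Y$ and $w\in Y$ by

$$Gz=\big(z+Z_0,\ (2^{-k}\langle z_k^*,z\rangle)_k\big),\qquad w=\big(0,\ (2^{-k-1})_k\big).$$

Then $Gz_n\to w$. On the other hand $w\notin G(Z)$, because $\langle z_k^*,z\rangle\to0$ for every $z\in Z_0$.

Let $f$ be the indicator of $\{0\}$ and let

$$F(x)=G\pi x+e_1^*(x)e_2^*(x)\,w .$$

Since $\nabla F(x)z_n=Gz_n\to w$, we have $|\langle y^*,w\rangle|\le\|\nabla F(x)^*y^*\|$ for all $x$ and $y^*$. Also $\nabla^2F(x)(h,h)=2e_1^*(h)e_2^*(h)w$. Hence (C) holds with $c=\|e_1^*\|\|e_2^*\|$.

Because $w\notin G(Z)$, the function $g$ is the indicator of the set

$$\{x:\ e_1^*(x)e_2^*(x)=0,\ G\pi x=0\}.$$

For $\tau>0$, the functional $e_2^*$ vanishes on this set near $\tau e_1$, so $e_2^*\in\partial_pg(\tau e_1)$. With $x=\tau e_1$, $x'=\tau e_2$ and $t$ fixed, (3) reads $0\ge\tau-(t/2)\tau^2\|e_1-e_2\|^2$. This is false for small $\tau$, so (b) fails.

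The points $x'=\tau e_2$ also show that $e_2^*\notin\partial_pg(0)$. Now let $(h,s)\in T_C(\operatorname{epi}g;(0,0))$. Testing with $q_j=(e_1/j,0)$ and $t_j=j^{-2}$ gives $e_2^*(h)=0\le s$. Thus $e_2^*\in\partial_Cg(0)$, and (c) fails. $\square$

We close with an application to integration. Ivanov, Konstantinov and Zlateva [9, Theorem 2] proved the following in any Banach space. If two lower semicontinuous functions are finite at $\bar x$, satisfy $P(c,\delta)$, and have the same Clarke subdifferential on $U(\delta)$, then they differ by a constant near $\bar x$. Applying this after setting the functions equal to $+\infty$ outside a small closed ball, we obtain our last result.

**2.12. Corollary.** *Let $g_1$ and $g_2$ be convex composite functions, each satisfying the hypotheses of Theorem 2.6 at $\bar x$. If their proximal subdifferentials agree near $\bar x$, then $g_1$ and $g_2$ differ by a constant near $\bar x$.*
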